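\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathrm{Pe}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal round counts for black-box parallel-in-time solvers\\ with inexact shifted solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel-in-time preconditioners, such as those of Liu and Wu for the Sinc-Nystr\"om method, reduce $y'=Ky$ to a few rounds of independent systems $(zI-K)w=u$. These systems are usually solved inexactly, and they are easy only for certain shifts $z$. We determine how many rounds are needed when the shifts lie in a prescribed set and each solve has a worst-case relative residual $\eta$. The solver may be any deterministic black-box algorithm, with unlimited processors and otherwise exact arithmetic.

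Our main theorem covers any analytic function of $K$, when the numerical range of $K$ lies in a compact convex set and the shifts in a disjoint continuum. Up to a constant factor in $\eta$ and an arbitrarily small loss in the exponent, no solver with $r$ rounds beats one partial fraction expansion combined with $r$ steps of iterative refinement.

For shifts that keep an angle $\varphi$ from the imaginary axis we obtain three laws, whose constants are sharp as $\eta\to0$. The number of rounds times $\ln(1/\eta)$ is asymptotically $(1+\varphi/\beta)\ln(1/\eps)$ for sectorial problems with angular gap $\beta$ and small error $\eps$. It is $\varphi\Omega T$ for waves of bandwidth $\Omega$ on a long interval $(0,T)$, and $\varphi\sqrt{\Pe\ln(1/\eps)}$ for normal advection-diffusion operators at large P\'eclet number. We also prove that a wave solver with few rounds needs weakly damped shifts near every frequency of the band.
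\end{abstract}

\section{Introduction}

The Sinc-Nystr\"om method is exponentially accurate in time, but it couples all time points in one dense system. Liu and Wu \cite{LW} precondition this system by a rank-one modification of the time matrix. After a diagonalization, each GMRES iteration consists of independent shifted systems
\begin{equation}\label{shifted}
(z_jI-K)w_j=u_j,\qquad j=1,\dots,m,
\end{equation}
where $K$ is the spatial operator. They observe a few mesh-independent iterations for both the heat and the wave equation. Their experiments use direct solvers for \eqref{shifted}, and for general domains they suggest multigrid, domain decomposition or Krylov methods.

That suggestion meets a difficulty. For the wave equation, a shift near the imaginary axis turns \eqref{shifted} into a weakly damped Helmholtz problem, whereas standard multigrid needs strong damping \cite{CG,GGS}. One would therefore like to know whether a different discretization, preconditioner or outer iteration can keep the number of parallel rounds small while using only easy shifts. We answer this question for all solvers that access $K$ through inexact shifted solves and exact products. Write $\eta$ for the relative residual of a solve and
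\[
\ell=\ln(1/\eta).
\]

Our results are of two kinds. First, Theorem \ref{main} characterizes the smallest error with which $f(K)v$ can be computed in $r$ rounds, when the numerical range of $K$ lies in a compact convex set $W$ and the shifts lie in a disjoint continuum $\Sigma$. Up to the losses stated there, this error is
\[
\inf\Big\{\Big\|f-p-\sum_j\frac{a_j}{z_j-\cdot}\Big\|_W+\eta^r\sum_j|a_j| \;:\; z_j\in\Sigma,\ \deg p\le r\Big\}.
\]
For $r=1$ this is the familiar balance between truncation error and error amplification in a diagonalization. The theorem says that $r$ rounds do essentially no more than replace $\eta$ by $\eta^r$ in that balance. Adaptive shifts, Krylov acceleration and splitting into time windows cannot improve on this.

Second, we compute the optimal number of rounds for the shifts
\[
\Sigma_\varphi=\{z\ne0:\ |\arg z|\le\pi/2-\varphi\},\qquad 0<\varphi\le\pi/2 .
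\]
Real shifts correspond to $\varphi=\pi/2$. For the computation of $e^{TK}v$ with error $\eps$, the leading terms are as follows.
\begin{center}
\begin{tabular}{llll}
\hline
operator & limit & rounds $\times\ \ell$ & Theorem\\
\hline
sectorial, angular gap $\beta$ & $\eps\to0$ & $(1+\varphi/\beta)\ln(1/\eps)$ & \ref{parabolic}\\
skew-adjoint, data of bandwidth $\Omega$ & $\Omega T\to\infty$ & $\varphi\,\Omega T$ & \ref{wave}\\
normal advection-diffusion & $\Pe\to\infty$ & $\varphi\sqrt{\Pe\ln(1/\eps)}$ & \ref{peclet}\\
\hline
\end{tabular}
\end{center}
The upper bounds hold for every fixed $\eta$ and do not depend on $\|K\|$. The lower bounds have $\ell+C$ in place of $\ell$ and lose an arbitrarily small fraction, so the constants are sharp as $\eta\to0$. In the second row the solver must also be stable outside the band.

With no angle condition, Theorem \ref{net} shows that a wave solver with $r\ll\Omega T/(\ell+1)$ rounds needs a shift within $O(r(\ell+1)/T)$ of every point of $\ii[-\Omega,\Omega]$. In this setting the Helmholtz problems cannot be avoided. We also give a solver that attains the wave law with $O(\Omega T)$ solves and without iterative refinement when $\ell\gg\ln(\Omega T)$ (Proposition \ref{stable}).

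Diagonalization in time goes back to Maday and R{\o}nquist \cite{MR}. Its balance between truncation and roundoff was analyzed for particular schemes in \cite{GHRR}, and circulant or low-rank modifications are developed in \cite{MPW,KMZ,GP,DM}. Contour methods \cite{SST}, rational exponential integrators \cite{HBMW} and parallel rational Krylov methods \cite{BG} also reduce to \eqref{shifted}. Growth of the inner iteration counts with the window length is reported in \cite{HC}, and deterioration of parareal with the Reynolds number in \cite{SRSK}. These works study given algorithms. We know of no earlier sharp bound over all multi-round solvers with restricted shifts.

Several tools are classical. For one batch of noisy linear data, formulas like the one above belong to optimal recovery \cite{MiR}. We use the resisting oracle of Nemirovsky \cite{Nem}, and the observation from the polynomial method \cite{BBC} that $r$ rounds produce a polynomial of degree $r$ in the answers. We also use Carleman's formula \cite{Aiz}, Fekete-type poles \cite{Wal} and Potapov's factorization \cite{Pot}. The loss of digits with real shifts is related to the ill-posedness of real Laplace inversion \cite{ES}. The new step is the residual \eqref{noise}. It lets us read off, from the accuracy of an arbitrary solver on $W$, the size of an approximant far from $W$.

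Section 2 defines the solvers. Section 3 proves the general theorem and the three laws. Section 4 gives examples, and Section 5 concludes.

\section{The all-at-once system and parallel rounds}

\subsection{The diagonalization procedure}

For $y'=Ky+g$, the Sinc-Nystr\"om matrix and the preconditioner of \cite{LW} are
\[
\mathcal A=I-I^{(-1)}D\otimes K,\qquad \mathcal P=I-S(\omega)D\otimes K .
\]
Here $I^{(-1)}$ is the Sinc integration matrix, $D$ is diagonal, and $S(\omega)-I^{(-1)}$ has rank one. Suppose $S(\omega)D=V\operatorname{diag}(\lambda_j)V^{-1}$. Then the $(k,l)$ block of $\mathcal P^{-1}$ is
\[
\sum_j V_{kj}(V^{-1})_{jl}\,(I-\lambda_jK)^{-1},\qquad \sum_j|V_{kj}(V^{-1})_{jl}|\le \operatorname{Cond}_2(V).
\]
So a diagonalization is a partial fraction expansion with shifts $z_j=1/\lambda_j$, and $\operatorname{Cond}_2(V)$ controls the sum of its coefficients. One preconditioned iteration is a batch of solves followed by a batch of products with $K$.

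\subsection{Solvers with $r$ rounds}

Let $K$ be a bounded operator on a separable, infinite-dimensional complex Hilbert space $\HH$. This choice expresses that the spatial dimension is unrestricted. Fix $\eta\in(0,1)$ and a set $\Sigma\subset\C$ of admissible shifts. A \emph{solve} with data $(z,u)\in\Sigma\times\HH$ returns some $w$ with
\begin{equation}\label{solve}
\|u-(z-K)w\|\le\eta\|u\| .
\end{equation}
A \emph{round} is a finite batch of solves followed by a finite batch of exact products with $K$.

An \emph{$r$-round solver}, $r\ge1$, receives $v\in\HH$, performs $r$ rounds and outputs $y\in\HH$. The data of each batch and the output may be arbitrary deterministic functions of $v$ and of the earlier answers. The solver has no other access to $K$. An error bound must hold for all answers allowed by \eqref{solve}.

Repeating a solve on its own residual gives, after $j$ rounds, a solve with tolerance $\eta^j$. We call this \emph{refinement}. Relative residuals are unchanged by an affine substitution $K\mapsto aK+b$, $z\mapsto az+b$, and we use such substitutions freely.

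We write $\|\cdot\|_W$ for the supremum norm on $W$. For a closed convex set $W$, the \emph{optimal error} is
\[
E_r(f;W,\Sigma,\eta)=\inf_{r\text{-round solvers}}\ \sup\|y-f(K)v\| .
\]
The supremum is over unit vectors $v$, operators $K$ with numerical range in $W$, and admissible answers. We concentrate on $f(x)=e^{Tx}$. Lower bounds for this task also apply to solvers that handle source terms or return a whole trajectory.

\section{The optimal error and its analysis}

Constants $C$ and $c$ are positive and may change from line to line. They never depend on $r$ or $\eta$.

\subsection{The general case}

All our lower bounds come from the following lemma.

\begin{lemma}\label{key}
Let $\Gamma\subset\C$ be a piecewise smooth Jordan curve. Let a compact set $N$ lie in one component of $\C\setminus\Gamma$ and let $\Sigma$ lie in the other, with $\dist(\Gamma,\Sigma)\ge d_\Gamma>0$. Let $J\subset N$ be a segment of positive length. There is $C=C(\Gamma,N,J,d_\Gamma)$ with the following property.

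Let $W$ be compact with $J\subset W\subset N$. Let $f$ be continuous on $W$, let $\varrho:W\to[0,S]$ be Borel, and let $0<\kappa\le1/2$. Suppose that an $r$-round solver satisfies
\begin{equation}\label{hyp}
\|y-f(K)v\|\le\|\varrho(K)v\|
\end{equation}
for all unit $v$ and all normal $K$ with $\sigma(K)\subset W$. Then there is a function
\begin{equation}\label{rep}
F(x)=p(x)+\int_\Gamma\frac{h(\zeta)\,d\zeta}{\zeta-x},\qquad p\text{ a polynomial},\quad \deg p\le r,
\end{equation}
such that, with $B=S\kappa^{-1/2}(C/\eta)^r$,
\begin{equation}\label{concl}
|F-f|^2\le\varrho^2+2\kappa S^2\ \text{ on }W,\qquad \|h\|_{L^2(\Gamma)}\le B,\qquad \|F\|_N\le B+C^r\|f\|_W .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_0$ and $\mu$ be normalized arc length on $J$ and on $\Gamma$. Fix a finitely supported probability measure $\nu_1$ on $W$, and put
\[
\nu=\kappa\nu_0+(1-\kappa)\nu_1,\qquad A=\max\{1,\operatorname{diam}(N\cup\Gamma)/d_\Gamma\}.
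\]
Expansion in Legendre polynomials on $J$ gives
\begin{equation}\label{poly}
\|q\|_{N\cup\Gamma}\le C^r\|q\|_{L^2(\nu_0)}\qquad\text{whenever }\deg q\le r .
\end{equation}

\emph{Step 1: the operator and the answers.}
Let $\mathbb P$ be the law of independent variables $x\sim\nu$, $\zeta\sim\mu$, and $\xi$ uniform on the circle $|\xi|=\eta/A$. For $z\in\Sigma$ define
\begin{equation}\label{noise}
w_z=\frac{1-\xi}{z-x}+\frac{\xi}{z-\zeta},\qquad\text{so that}\qquad 1-(z-x)w_z=\xi\,\frac{x-\zeta}{z-\zeta}.
\end{equation}
The last expression has modulus at most $\eta$. Let $\widehat K$ be multiplication by $x$ on $L^2(\mathbb P;\HH)$. Then multiplication by $w_z$ is an admissible solve for $\widehat K$.

Fix an orthonormal basis $e_0,e_1,\dots$ of $\HH$ and run the solver on a unit vector $v$. During the run we build an isometry $U$ from the span of all vectors seen so far into $L^2(\mathbb P;\HH)$. We start with $Uv=e_0$, a constant function. The range of $U$ will always involve only finitely many $e_k$.

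When the solver submits a vector outside the current span, we map the new orthogonal unit direction to a constant function $e_k$ that has not been used. We answer a solve $(z,u)$ by $U^{-1}(w_zUu)$, and a product by $U^{-1}(xUu)$. If the function in parentheses is not yet in the range of $U$, we first extend $U$, taking any unit vector orthogonal to the current span as the preimage of the new direction.

We treat the output $y$ as one more submitted vector, and then extend $U$ to a unitary map. The operator $K=U^*\widehat KU$ is normal with spectrum in $W$, and all answers given are admissible for it.

Let $Y$ be the $e_0$-component of $Uy$. By induction over the rounds,
\[
Y(x,\zeta,\xi)=\Pi(x,w_{z_1},\dots,w_{z_m}),
\]
where $z_1,\dots,z_m$ are the shifts used in this run. Here $\Pi$ is a polynomial with constant coefficients, of degree at most $r$ in $x$ and of total degree at most $r$ in the other variables. Since $Uf(K)v=f(x)e_0$, hypothesis \eqref{hyp} gives $\|Y-f\|_{L^2(\mathbb P)}^2\le\int\varrho^2d\nu$.

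\emph{Step 2: extrapolation in $\xi$.}
Write $Y=F(x)+\sum_{k=1}^rY_k(x,\zeta)\xi^k$, where
\[
F(x)=\Pi\Big(x,\frac1{z_1-x},\dots,\frac1{z_m-x}\Big).
\]
The powers of $\xi$ are orthogonal, so
\begin{equation}\label{parseval}
\|F-f\|^2_{L^2(\nu)}+\sum_{k=1}^r(\eta/A)^{2k}\|Y_k\|^2_{L^2(\nu\times\mu)}\le\int\varrho^2d\nu\le S^2 .
\end{equation}
Now set $\xi=1$ and define
\[
Q(x,\zeta)=Y(x,\zeta,1)=\Pi\Big(x,\frac1{z_1-\zeta},\dots,\frac1{z_m-\zeta}\Big).
\]
This is a polynomial of degree at most $r$ in $x$, and
\[
Q(\zeta,\zeta)=F(\zeta),\qquad \|Q-F\|_{L^2(\nu\times\mu)}\le rS(A/\eta)^r .
\]
Let $q(x)=\int Q(x,\zeta)\,d\mu(\zeta)$. This polynomial is the best $L^2$ approximation of $Q$ by a function of $x$ alone. Hence $\|Q-q\|_{L^2(\nu_0\times\mu)}\le\kappa^{-1/2}rS(A/\eta)^r$. Apply \eqref{poly} to $Q(\cdot,\zeta)-q$ at the point $x=\zeta$, and integrate the square over $\zeta$. We obtain
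\begin{equation}\label{far}
\|F-q\|_{L^2(\Gamma)}\le S\kappa^{-1/2}(C/\eta)^r .
\end{equation}

If $N$ is inside $\Gamma$, Cauchy's formula for $F-q$ gives \eqref{rep} on $N$, with $p=q$ and $h=(F-q)/(2\pi\ii)$. If $N$ is outside $\Gamma$, let $p$ be the polynomial part of $F$ and let $h=-(F-q)/(2\pi\ii)$. Then \eqref{rep} holds on $N$ again, because the Cauchy integral of $q$ vanishes outside $\Gamma$.

\emph{Step 3: a choice independent of $\nu_1$.}
Let $\mathcal F$ be the set of pairs $(p,h)$ as in \eqref{rep} such that $\|h\|_{L^2(\Gamma)}$ is at most the right side of \eqref{far} and $\|F-f\|_{L^2(\nu_0)}\le S\kappa^{-1/2}$. On $N$, the integral in \eqref{rep} is bounded by $C\|h\|_{L^2(\Gamma)}$. This bounds $p$ in $L^2(\nu_0)$, and then on $N$ by \eqref{poly}. So every member of $\mathcal F$ satisfies the last two bounds in \eqref{concl}, with a larger $C$. The set $\mathcal F$ is convex and weakly compact.

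By \eqref{parseval}, for each $\nu_1$ some member of $\mathcal F$ satisfies
\[
\int\big(|F-f|^2-\varrho^2\big)\,d\nu_1\le\frac{\kappa S^2}{1-\kappa}\le2\kappa S^2 .
\]
The integral is affine in $\nu_1$, and it is convex and weakly continuous in $(p,h)$. In a convex-concave problem with a compact minimizing set and a lower semicontinuous payoff, minimum and supremum commute \cite{Fan}. So one member of $\mathcal F$ works for every $\nu_1$. Taking point masses gives the first bound in \eqref{concl}.
\end{proof}

For $t>0$ define
\[
\Delta_r(f,t)=\inf\Big\{\Big\|f-p-\sum_j\frac{a_j}{z_j-\cdot}\Big\|_W+t\sum_j|a_j|\Big\}.
\]
The infimum is over polynomials $p$ of degree at most $r$ and finite sums with $z_j\in\Sigma$, $a_j\in\C$.

\begin{theorem}\label{main}
Let $W$ be compact and convex, and let $\Sigma$ be compact and connected. Suppose that they are disjoint and that each has more than one point. For every $\delta>0$ there is $C=C(W,\Sigma,\delta)$ such that
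\[
C^{-1}\Delta_r\big(f,(\eta/C)^{(1+\delta)r}\big)\ \le\ E_r(f;W,\Sigma,\eta)\ \le\ C\,\Delta_r(f,\eta^r)
\]
for all $r\ge1$, all $\eta\in(0,1)$ and all $f$ analytic near $W$.
\end{theorem}

\begin{proof}
For the upper bound, compute $p(K)v$ by $r$ products. At the same time, compute every $(z_j-K)^{-1}v$ by $r$ rounds of refinement. Each of these has error at most $\eta^r/\dist(W,\Sigma)$. For the approximation error we use the bound $\|g(K)\|\le(1+\sqrt2)\|g\|_W$ of \cite{CP}, which holds when $g$ is analytic near $W$ and the numerical range of $K$ lies in $W$.

For the lower bound, let $\mathcal D$ be the component of the complement of $\Sigma$ in the Riemann sphere that contains $W$. The domain $\mathcal D\setminus W$ is doubly connected with nondegenerate boundary components. So there is a conformal map $\Psi$ from an annulus $1<|w|<R$ onto it, with the inner circle corresponding to $W$. Choose $0<b<a<1$ such that $(1-b)/(a-b)\le1+\delta$ and $\Gamma=\Psi(\{|w|=R^a\})$ avoids $\infty$.

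Take a solver with error at most $\eps$. Lemma \ref{key}, with $N=W$, $\varrho=S=\eps$ and $\kappa=1/2$, gives $F$ as in \eqref{rep} with
\[
\|F-f\|_W\le\sqrt2\,\eps,\qquad \|h\|_{L^1(\Gamma)}\le\eps M,\qquad M=(C/\eta)^r\ge1 .
\]
It remains to move the poles from $\Gamma$ to $\Sigma$.

For $x\in W$, the function $G_x(w)=1/(\Psi(w)-x)$ is analytic in the annulus. It is bounded on $R^b\le|w|<R$, uniformly in $x$. Let $\zeta=\Psi(w_0)\in\Gamma$, let $(1+a)/2<a'<1$, and let $n\ge0$ be an integer. Cauchy's formula gives
\[
\frac1{\zeta-x}=\frac1{2\pi\ii}\Big(\oint_{|w|=R^{a'}}-\oint_{|w|=R^b}\Big)G_x(w)\Big(\frac w{w_0}\Big)^n\frac{dw}{w-w_0}.
\]
The second integral is $O(R^{-(a-b)n})$. The first is an integral of $1/(z-x)$, with $z=\Psi(w)$, against a measure of total variation $O(R^{(1-a)n})$. Both bounds are uniform in $a'$.

Insert this identity into \eqref{rep}, and take the least $n$ with $R^{(a-b)n}\ge M$. Then $F-p$ is within $C\eps$ on $W$ of an integral of $1/(z-x)$ against a measure of total variation at most $C\eps M^{1+\delta}$. Replace this integral by a finite sum, and move each node to a nearest point of $\Sigma$. The supporting curve approaches $\Sigma$ as $a'\to1$, so the additional error can be made arbitrarily small. Hence $\Delta_r(f,M^{-1-\delta})\le C\eps$, which proves the lower bound.
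\end{proof}

\begin{remark}
Each block of $\mathcal A^{-1}$ is a rational function of $K$. Theorem \ref{main} therefore applies block by block to the Sinc-Nystr\"om system whenever these functions have no pole in $W$. The same is true for any other all-at-once system with constant $K$.
\end{remark}

\subsection{The parabolic case}

For $0<\beta\le\pi/2$ let
\[
W_\beta=\{x\ne0:\ |\arg(-x)|\le\pi/2-\beta\}\cup\{0\}.
\]
Thus $\beta$ is the angle between $W_\beta$ and the imaginary axis, and $\beta=\pi/2$ describes negative semidefinite $K$. The sets $W_\beta$ and $\Sigma_\varphi$ are unbounded and touch at the origin, so we use Lemma \ref{key} directly.

\begin{theorem}\label{parabolic}
Let $\gamma=\beta/(\beta+\varphi)$. For every $\delta>0$ there is $C=C(\beta,\varphi,\delta)$ such that, for all $T>0$, $r\ge1$ and $\eta\in(0,1)$,
\[
(\eta/C)^{(\gamma+\delta)r}\ \le\ E_r(e^{Tx};W_\beta,\Sigma_\varphi,\eta)\ \le\ C\eta^{(\gamma-\delta)r}.
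\]
\end{theorem}

\begin{proof}
By scaling, $E_r$ does not depend on $T$. Fix a small $\alpha$ with $0<\alpha<\min\{\beta,\varphi\}/4$.

\emph{Upper bound.}
The function $R(z)=z(z-K)^{-1}$ is analytic and bounded by $1/\sin\alpha$ for $|\arg z|\le\pi/2+\beta-\alpha$. Integrating upward along the rays $\arg\zeta=\pm(\pi/2+\alpha)$, we have
\[
e^K=R(1)+\frac1{2\pi\ii}\int\Big(e^\zeta-\frac1{1-\zeta}\Big)R(\zeta)\frac{d\zeta}{\zeta},
\]
and the scalar factor is absolutely integrable. For $\zeta$ on the upper ray and $k>0$, Cauchy's formula gives
\[
R(\zeta)=\frac1{2\pi\ii}\Big(\int_{\im w=-\varphi-\alpha}-\int_{\im w=\beta-2\alpha}\Big)R(\zeta e^w)\,e^{\ii kw-w^2}\frac{dw}{w}.
\]
On the first line, $\zeta e^w$ belongs to $\Sigma_\varphi$. The lower ray is treated symmetrically. So there is a measure $a$ on $\Sigma_\varphi$, independent of $K$, with
\[
\Big\|e^K-\int R(z)\,da(z)\Big\|\le Ce^{-k(\beta-2\alpha)},\qquad \int|da|\le Ce^{k(\varphi+\alpha)} .
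\]
On $\Sigma_\varphi$, the function $R$ is bounded and Lipschitz in $\ln z$, uniformly in $K$. We may therefore take $a$ finitely supported.

With $r$ rounds of refinement, the total error is at most $Ce^{-k(\beta-2\alpha)}+C\eta^re^{k(\varphi+\alpha)}$. The choice $k=r\ell/(\beta+\varphi-\alpha)$ proves the upper bound when $\alpha$ is small.

\emph{Lower bound.}
Let $\eps>E_r$. For every $k>0$ there is a solver with error at most $\eps$ for $f(x)=e^{kx}$. We use the coordinate $x=\ii e^w$, $w=s+\ii\psi$. Choose $L$ with $\alpha L^2\ge\beta+\varphi+3\alpha$. Let $N$ be the image of the rectangle
\[
|s|\le L,\qquad -\varphi+\alpha\le\psi\le\beta,
\]
and let $W=J\subset W_\beta$ be the image of its top side. Let $\Gamma$ be the image of the boundary of a slightly larger rectangle. Lemma \ref{key} gives $F$, analytic near $N$, with
\[
\|F-f\|_W\le\sqrt2\,\eps,\qquad\|F\|_N\le\eps(C_0/\eta)^r+C_0^r ,
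\]
where $C_0\ge1$ does not depend on $k$.

Let $G(w)=\exp(-k(\ii w+\alpha w^2))$. In the rectangle, $|G|\le\exp(k(\psi+3\alpha-\alpha s^2))$. In particular $|G|\le e^{-k\varphi}$ on the vertical sides. Let $I(g)$ be the integral of $g(\ii e^w)G(w)\,dw$ along the top side. Moving the path to the other three sides gives
\[
|I(F)|\le C\|F\|_N\,e^{-k(\varphi-4\alpha)},\qquad\text{while}\qquad |I(f-F)|\le C\eps\,e^{k(\beta+3\alpha)} .
\]
For $I(f)$ we move the path to $\psi=0$, using $|f|\le1$ for $0\le\psi\le\beta$:
\[
I(f)=e^{\ii k}\int_{-L}^L\exp\big(\ii k(e^s-1-s)-k\alpha s^2\big)\,ds+O(e^{-k\varphi}).
\]
Substitute $s=t/\sqrt k$. Dominated convergence shows that $\sqrt k\,|I(f)|\to|\pi/(\alpha-\ii/2)|^{1/2}$ as $k\to\infty$. Hence, for $k\ge k_0$,
\[
ck^{-1/2}\le\eps\,e^{k(\beta+3\alpha)}+\big(\eps(C_0/\eta)^r+C_0^r\big)e^{-k(\varphi-4\alpha)} .
\]

Take $k=r\ln(C_1/\eta)/(\beta+\varphi-\alpha)$ with $C_1\ge C_0$. If $C_1$ is large, then $k\ge k_0$ and $C_0^re^{-k(\varphi-4\alpha)}\le\frac c2k^{-1/2}$ for all $r$ and $\eta$. Each of the other two terms is at most $\eps e^{k(\beta+3\alpha)}$. Therefore
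\[
\eps\ge c\,e^{-k(\beta+4\alpha)}=c\,(\eta/C_1)^{r(\beta+4\alpha)/(\beta+\varphi-\alpha)} .
\]
Taking $\alpha$ small and absorbing $c$ into $C$ completes the proof.
\end{proof}

\subsection{The case $\sigma(K)\subset\ii\R$}

The exponent $\gamma$ tends to zero with $\beta$, so for waves we restrict the bandwidth of the data. For skew-adjoint $K$, write $v=v_{\rm in}+v_{\rm out}$, where $v_{\rm in}$ is the spectral component in $\ii[-\Omega,\Omega]$. Fix $\eps\in(0,1)$ and $S\ge2$. We ask for accuracy inside the band and stability outside it:
\begin{equation}\label{band}
\|y-e^{TK}v\|^2\le\eps^2\|v_{\rm in}\|^2+S^2\|v_{\rm out}\|^2\qquad\text{for all $v$ and all skew-adjoint }K .
\end{equation}
No bound on $\|K\|$ is assumed, so this is a mesh-independent requirement. We put $X=\Omega T$.

\subsubsection{Construction and implementation}

To avoid a single partial fraction expansion with very large coefficients, we use a product of contractive stages. The parameter $\lambda$ below controls the amplification within a stage. For normal $K$ we write $\im K=(K-K^*)/(2\ii)$.

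\begin{proposition}\label{stable}
For $\delta\in(0,1)$ there are a constant $C$ and a smooth function $\chi:\R\to[0,1]$ with $\chi=1$ on $[-1,1]$, both depending only on $\delta$ and $\varphi$, with the following property. Let $1\le\lambda\le X$ and $Xe^\lambda\eta\le1$. There is a solver with
\[
n=\lceil(1+\delta)\varphi X/\lambda\rceil
\]
rounds, at most $CX$ solves with shifts in $\Sigma_\varphi$, and no products with $K$, such that
\[
\big\|y-\chi(\Omega^{-1}\im K)\,e^{TK}v\big\|\le C\big(X^{-1}+Xe^\lambda\eta\big)\|v\|
\]
for every normal $K$ with spectrum in the closed left half-plane.
\end{proposition}

\begin{proof}
Scale so that $\Omega=1$ and $T=X$.

\emph{Step 1: the shifts.}
Let $\Sigma'=\{z\in\Sigma_\varphi:e^{-L}\le|z|\le e^L\}$, where $L=L(\delta,\varphi)$ is chosen in Step 2. Put
\[
\theta_z(x)=\frac{\bar z+x}{z-x},\qquad \rho(z,x)=\frac1{|\theta_z(x)|}.
\]
The function $\rho$ is symmetric, and $\rho\le\rho_0<1$ on $\Sigma'\times\Sigma'$. So the quantity $e^{\lambda|Z|}\prod_{\{z,z'\}\subset Z}\rho(z,z')$ attains a maximum over finite sets $Z\subset\Sigma'$. Fix a maximizer and let $\Theta=\prod_{z\in Z}\theta_z$. Adding or removing one point shows that
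\begin{equation}\label{fekete}
|\Theta|\ge e^\lambda\ \text{ on }\Sigma',\qquad \prod_{z'\in Z\setminus\{z\}}\rho(z,z')\ge e^{-\lambda}\ \text{ for }z\in Z .
\end{equation}
The second inequality implies $|Z|\le C\lambda$.

\emph{Step 2: the phase of $\Theta$.}
The function $u=\ln|\Theta|$ is nonnegative and superharmonic for $\re x>0$, and it vanishes on $\ii\R$. Write $\Theta(\ii\omega)=e^{\ii\vartheta(\omega)}$. The inward normal derivative of $u$ at $\ii\omega$ is
\[
\vartheta'(\omega)=\sum_{z\in Z}\frac{2\re z}{|z-\ii\omega|^2}.
\]
Let $b=\pi/(2L)\le1$. On the rectangle $|s|\le L$, $0\le\psi\le\varphi$, the minimum principle and \eqref{fekete} give
\[
u(\ii e^{s-\ii\psi})\ge\lambda\cos(bs)\frac{\sinh(b\psi)}{\sinh(b\varphi)} .
\]
The same bound holds at the conjugate points. With $\tau_0=\lambda b/\sinh(b\varphi)$ we obtain
\[
\vartheta'(\pm e^s)\ge\tau_0\,e^{-s}\cos(bs),\qquad |s|<L .
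\]
The right side is at least $\tau_0$ for $-L/2\le s\le0$.

For $|\omega|\le\omega_*=e^{-L/2}$ and $z\in\Sigma_\varphi$, we have $|z-\ii\omega|\le|z|+\omega_*\le|z-\ii\omega_*|/\sin(\varphi/2)$. Hence $\vartheta'(\omega)\ge\tau_0\sin^2(\varphi/2)e^{L/2}/\sqrt2$, which is at least $\tau_0$ for large $L$. Moreover $\tau_0/\lambda\to1/\varphi$ as $L\to\infty$. So we can fix $L$ and $\delta'>0$ such that
\begin{equation}\label{delay}
n\vartheta'(\omega)\ge(1+\delta/2)X\qquad\text{for }|\omega|\le1+\delta' .
\end{equation}
Since $\re z$ is bounded below on $\Sigma'$, we also have $|\vartheta''|+|\vartheta'''|\le C\vartheta'$.

\emph{Step 3: a rational approximant.}
Choose $\chi$ with support in $[-1-\delta',1+\delta']$, and write $\chi(\omega)=\int\widehat\chi(s)e^{\ii s\omega}ds$. Let $f(\ii\omega)=\chi(\omega)e^{\ii X\omega}$. Let $P$ be the orthogonal projection onto the Hardy space $H^2$ of the left half-plane; it keeps the modes $e^{\ii s\omega}$ with $s\ge0$. Then
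\[
g=Pf-\Theta^nP(\Theta^{-n}f)
\]
is the projection of $f$ onto $H^2\ominus\Theta^nH^2$. This space is spanned by $(z-x)^{-j}$ with $z\in Z$ and $1\le j\le n$.

The mode $s\ge0$ of $\Theta^{-n}f$ is the integral of $\chi/(2\pi)$ against $\exp(\ii(X\omega-n\vartheta-s\omega))$. By \eqref{delay}, the derivative of this phase has modulus at least $c(n\vartheta'+s)\ge c(X+s)$. The next two derivatives are bounded by a constant times the first. Two integrations by parts bound the mode by $C(X+s)^{-2}$. Since $|\Theta|\le1$ for $\re x\le0$, it follows that $|g-Pf|\le C/X$ there.

Next, $Pf(x)=\int_0^\infty\widehat\chi(s-X)e^{sx}ds$, and $|e^{s\sigma}-e^{X\sigma}|\le|s-X|/X$ for $s\ge0\ge\sigma$. The rapid decay of $\widehat\chi$ now gives
\begin{equation}\label{approx}
|g(x)-\chi(\im x)e^{Xx}|\le C/X,\qquad\re x\le0 .
\end{equation}
After dividing $g$ by $1+C/X$, we may also assume $|g|\le1$ on $\ii\R$.

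\emph{Step 4: factorization.}
Write $g=p_1/q$ with $q(x)=\prod_{z\in Z}(z-x)^n$. By the Fej\'er--Riesz theorem there is a polynomial $p_2$ with $|p_1|^2+|p_2|^2=|q|^2$ on $\ii\R$. The column $p=(p_1,p_2)^{\mathsf T}$ then satisfies $p(-\bar x)^*p(x)=\overline{q(-\bar x)}\,q(x)$ for all $x$.

At a root $z$ of $q$ this gives $p(z)\perp p(-\bar z)$. Let $\Pi_z$ be the orthogonal projection onto the span of $p(z)$. Then
\[
\frac pq=(I-\Pi_z+\theta_z\Pi_z)\,\frac{\tilde p}{\tilde q},\qquad
\tilde p=\frac{(I-\Pi_z)p}{z-x}+\frac{\Pi_zp}{\bar z+x},\qquad \tilde q=\frac q{z-x}.
\]
Here $\tilde p$ is a polynomial, and $|\tilde p|=|\tilde q|$ on $\ii\R$. Repeat this step, running through $Z$ a total of $n$ times. We obtain
\[
g=(1,0)\,G_1\cdots G_n\,c_0 ,
\]
where $c_0\in\C^2$ is a unit vector and each $G_j$ has one factor for every $z\in Z$.

Each $G_j$ is a contraction for $\re x\le0$, and $G_j/\Theta$ is analytic and contractive for $\re x>0$. The residues of $G_j$ are therefore bounded by those of $\Theta$. By \eqref{fekete},
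\[
G_j(x)=G_j(\infty)+\sum_{z\in Z}\frac{A_{j,z}}{z-x},\qquad\|A_{j,z}\|\le2e^\lambda\re z .
\]
We apply $G_j(K)$ to a vector of $\HH^2$ by this formula, in one round of $2|Z|$ solves. Since $\|(z-K)^{-1}\|\le1/\re z$, the error is at most $2|Z|e^\lambda\eta$ times the norm of the input. The exact stages are contractions and $n|Z|\le CX$. So the accumulated error is at most
\[
\big((1+2|Z|e^\lambda\eta)^n-1\big)\|v\|\le CXe^\lambda\eta\|v\| .
\]
Together with \eqref{approx}, this proves the proposition.
\end{proof}

For example, suppose that $\lambda=\ell-2\ln X$ lies in $[1,X]$. Then the error is $O(1/X)$ after $\lceil(1+\delta)\varphi X/(\ell-2\ln X)\rceil$ rounds.

\subsubsection{Optimality}

\begin{lemma}\label{local}
Let $F$ be analytic near the half-disc $\{|x-\ii\omega_0|\le d,\ \re x\ge0\}$. Suppose that $|F-e^{Xx}|\le\eps_1<1$ on its diameter, and that $|F(x)|\le S_1e^{\tau\re x}$ throughout. Then $X\le\tau+C/d$, where $C=C(\eps_1,S_1)$.
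\end{lemma}

\begin{proof}
We may assume $X>\tau$. The function $|Fe^{-Xx}-1|$ is subharmonic. It is at most $\eps_1$ on the diameter and at most $S_1+1$ on the arc. So it is at most $(1+\eps_1)/2$ at $\ii\omega_0+cd$, for a small $c=c(\eps_1,S_1)$. At that point we get $(1-\eps_1)/2\le S_1e^{-(X-\tau)cd}$.
\end{proof}

\begin{theorem}\label{wave}
Let $r$ be the least number of rounds of a solver that has shifts in $\Sigma_\varphi$ and satisfies \eqref{band}.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$ there is $C=C(\delta,\varphi,\eps,S)$ such that, for all $\eta$, $\Omega$ and $T$,
\[
r\ge(1-\delta)\frac{\varphi\,\Omega T}{\ell+C}.
\]
\item[(ii)] For every fixed $\eta\in(0,1)$, we have $r\le(1+o(1))\,\varphi\,\Omega T/\ell$ as $\Omega T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\Omega=1$ and $T=X$.

(i) For $0<\varphi'<\varphi$ consider the annular sector
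\[
\mathcal R=\{e^{-L}\le|x|\le e^L,\ \pi/2-\varphi'\le\arg x\le\pi/2\}
\]
and its side $I=\ii[e^{-L},e^L]$. Let $H$ be the harmonic measure in $\mathcal R$ of the other three sides, extended across $I$ by odd reflection. As $L\to\infty$, $H$ converges locally, with its derivatives, to $(\pi/2-\arg x)/\varphi'$. The normal derivative of this limit at $\ii\omega_0$ is $1/(\varphi'\omega_0)$.

So we can fix $\varphi'$ near $\varphi$, $\omega_0$ near $1$, $L$ large and $d$ small, such that $\omega_0+d<1$ and
\begin{equation}\label{harm}
H(x)\le\frac{\re x}{(1-\delta)\varphi}\qquad\text{on }\{|x-\ii\omega_0|\le d,\ \re x\ge0\}\subset\mathcal R .
\end{equation}

Apply Lemma \ref{key} with $W=J=I$, $N=\mathcal R$, and a curve $\Gamma$ that closely surrounds $\mathcal R$. Take $\varrho=\eps$ for $|x|\le1$ and $\varrho=S$ otherwise. Choose $\kappa$ so that $\eps_1^2=\eps^2+2\kappa S^2<1$. We obtain $F$ with $|F-e^{Xx}|\le\eps_1$ on the diameter of the half-disc, and
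\[
\|F\|_I\le S_1=1+2S,\qquad \|F\|_{\mathcal R}\le M=(C/\eta)^r .
\]
Since $\ln|F|$ is subharmonic, $|F|\le S_1M^{H}$ in $\mathcal R$. Now \eqref{harm} and Lemma \ref{local} give
\[
X\le\frac{r(\ell+C)}{(1-\delta)\varphi}+C .
\]
As $r\ge1$, the last constant can be absorbed into the first.

(ii) Replace every round in Proposition \ref{stable} by $j=\lceil\sqrt X\rceil$ rounds of refinement. The tolerance becomes $\eta^j$. Take $\lambda=j\ell-2\ln X$, which lies in $[1,X]$ for large $X$. The number of rounds is
\[
j\lceil(1+\delta)\varphi X/\lambda\rceil=(1+\delta+o(1))\varphi X/\ell .
\]
The error satisfies $\|y-e^{XK}v\|\le\|v_{\rm out}\|+C\|v\|/X$, which implies \eqref{band} for large $X$. Finally, $\delta$ is arbitrary.
\end{proof}

The next result puts no angle condition on the shifts and needs no stability outside the band.

\begin{theorem}\label{net}
Let $\Sigma\subset\C\setminus\ii\R$. Suppose that an $r$-round solver with shifts in $\Sigma$ computes $e^{TK}v$ with error at most $\eps<1$, for all unit $v$ and all skew-adjoint $K$ with $\|K\|\le\Omega$. Then
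\[
\min\{\dist(\ii\omega,\Sigma),\Omega\}\le C\,\frac{r(\ell+1)}{T}\qquad\text{for every }\omega\in[-\Omega,\Omega],
\]
where $C$ depends only on $\eps$.
\end{theorem}

\begin{proof}
Let $\rho$ be the left side, and suppose $\rho>0$. Choose $\omega_0$ with $|\omega_0-\omega|\le\rho/8$ and $[\omega_0-\rho/8,\omega_0+\rho/8]\subset[-\Omega,\Omega]$. Substitute $x\mapsto(x-\ii\omega_0)/\rho$. Up to a phase factor, the solver then computes $e^{\rho Tx}$ on $W=\ii[-\frac18,\frac18]$, with shifts of modulus at least $\frac78$.

Apply Lemma \ref{key} with $J=W$, $N=\{|x|\le\frac18\}$, $\Gamma=\{|x|=\frac12\}$, $\varrho=S=\eps$ and a small $\kappa=\kappa(\eps)$. We get $F$ with $\|F-e^{\rho Tx}\|_W\le\eps_1<1$ and $\|F\|_N\le(C/\eta)^r$. In the right half of $N$, the harmonic measure of the arc is at most $C\re x$ for $|x|\le\frac1{16}$. Hence $|F(x)|\le2e^{Cr(\ell+1)\re x}$ there. Lemma \ref{local} gives $\rho T\le Cr(\ell+1)$.
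\end{proof}

\subsection{The advection-dominated case}

For $y_t+ay_x=\nu y_{xx}$ with periodic boundary conditions, the spatial operator is normal. Scale the final time to one and let $\Pe=a^2T/\nu$. The spectrum then lies in
\[
W_{\Pe}=\{x:\ \re x\le-(\im x)^2/\Pe\}.
\]

\begin{theorem}\label{peclet}
Fix $\eps\in(0,1)$ and put $X=\sqrt{\Pe\ln(1/\eps)}$. Let $r$ be the least number of rounds, with shifts in $\Sigma_\varphi$, needed to compute $e^Kv$ with error at most $\eps\|v\|$ for all normal $K$ with $\sigma(K)\subset W_{\Pe}$.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$ there is $C=C(\delta,\varphi,\eps)$ such that $r\ge(1-\delta)\varphi X/(\ell+C)$.
\item[(ii)] For every fixed $\eta\in(0,1)$, we have $r\le(1+o(1))\varphi X/\ell$ as $\Pe\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $r\ge1$, we may assume that $X$ is large. Divide the spectral variable by $X$. The target becomes $e^{Xx}$ on the region $X\re x\le-\Lambda(\im x)^2$, where $\Lambda=\ln(1/\eps)$.

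Take $\mathcal R$, $I$, $\omega_0$, $d$ and $\Gamma$ from the proof of Theorem \ref{wave}. Put $\omega_1=\omega_0+d<1$ and $I_0=\ii[\omega_0-d,\omega_1]$. Fix $d_0\in(0,d/2)$ such that $N=\mathcal R+[-d_0,0]$ lies inside $\Gamma$. For large $X$,
\[
s_0=\omega_1^2\Lambda/X\ \le\ s_1=e^{2L}\Lambda/X\ \le\ d_0 .
\]
The set $W=(I-d_0)\cup(I-s_1)\cup(I_0-s_0)$ lies in the spectral region and in $N$. Lemma \ref{key}, with $J=I-d_0$ and $\varrho=S=\eps$, gives $F$ with
\[
\|F-e^{Xx}\|_W\le\eps\sqrt{1+2\kappa},\qquad\|F\|_N\le M=(C/\eta)^r,
\]
where $C$ does not depend on $X$. Here we choose $\kappa$ so that $\eps_1=\eps^{1-\omega_1^2}\sqrt{1+2\kappa}<1$.

Let $\tau=\ln M/((1-\delta)\varphi)$. If $\tau\ge X$ we are done, so assume $\tau<X$. Since $|F|\le3$ on $I-s_1$, inequality \eqref{harm} gives $|F(x-s_1)|\le3e^{\tau\re x}$ on the half-disc of radius $d$. On the half-disc of radius $d/2$, the function $\widetilde F(x)=e^{Xs_0}F(x-s_0)$ therefore satisfies $|\widetilde F|\le3e^{Xs_1}e^{\tau\re x}$. On the diameter it satisfies $|\widetilde F-e^{Xx}|\le\eps_1$. As $Xs_1$ is a constant, Lemma \ref{local} gives $X\le\tau+C$, which proves (i).

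(ii) Use the solver from the proof of Theorem \ref{wave}(ii), with $T=1$ and $\Omega=(1+\delta)X$. On $W_{\Pe}$ we have
\[
|(1-\chi(\im x/\Omega))e^x|\le e^{-\Omega^2/\Pe}=\eps^{(1+\delta)^2}<\eps .
\]
By Proposition \ref{stable}, the remaining error is $O(1/X)$. Again $\delta$ is arbitrary.
\end{proof}

\section{Examples}

The following examples interpret the theorems; we report no numerical experiments. The lower bounds are worst-case statements over the class of operators in question.

\subsection*{Example 1: the heat equation}
Here $\beta=\pi/2$. With real shifts, all systems \eqref{shifted} are positive definite and $\gamma=1/2$. To leading order, the best solver thus gains in each round half as many digits as the inner solves deliver. Shifts with $|\arg z|\le\pi/4$ give $\gamma=2/3$. As the shifts approach the imaginary axis, $\gamma$ tends to one. This supports the imaginary shifts that the skew-symmetric preconditioner of \cite{LW} produces for parabolic problems.

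\subsection*{Example 2: the wave equation}
The first-order form of $y_{tt}=\Delta y$ is skew-adjoint in the energy inner product. A solve with $z=\sigma+\ii k$ reduces to a solve with
\[
-\Delta-(k^2-\sigma^2)+2\ii\sigma k .
\]
By Theorem \ref{wave}, a round of real shifts advances the solution by at best $\ln(10)/\pi^2\approx0.23$ periods of the highest resolved frequency per decimal digit of inner accuracy, to leading order as $\eta\to0$. More processors do not help.

Now fix $r$ and $\eta$, and let $\Omega T$ grow. By Theorem \ref{net}, the admissible shifts must include ones with $|\sigma|=O(1/T)$ near every frequency $k$ of the band. Their absorption is $O(k/T)$, whereas the multigrid analysis in \cite{CG} requires absorption of order $k^2$. So no choice of time discretization, preconditioner or Krylov method gives a black-box solver with both bounded iteration counts and strongly damped inner problems.

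\section{Conclusion}

We have characterized the optimal error of black-box solvers built from inexact shifted solves. Up to the losses in Theorem \ref{main}, the best use of $r$ rounds is a single partial fraction expansion, solved to tolerance $\eta^r$. For damped shifts, the same technique gives round counts with asymptotically sharp constants for parabolic, wave and advection-diffusion problems.

The lower bounds do not cover methods that use further structure of $K$, such as its characteristics or a fast spatial transform. The upper bounds assume constant coefficients and exact arithmetic outside the solves. We have not determined the exact constants at a fixed tolerance $\eta$, nor whether $\delta$ can be removed from Theorem \ref{main}.

\end{document}
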